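\documentclass[final,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A-\arabic{assumption}}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\He}{\mathsf{H}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\wH}{\widehat{\bf H}}
\newcommand{\bR}{{\bf R}}
\newcommand{\bS}{{\bf S}}
\newcommand{\bI}{{\bf I}}
\newcommand{\bG}{{\bf G}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bs}{{\bf s}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\gR}{\gamma_{\rm RZF}}

\title{Polynomial Expansion Precoding Beyond Regularized Zero-Forcing: Limits on the Gain in Single-Cell Massive MIMO}
\author{Claude}
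\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truncated polynomial expansion (TPE) precoding was introduced for massive multiple-input multiple-output (MIMO) systems as an inexpensive substitute for regularized zero-forcing (RZF). Simulations have suggested that RZF bounds its performance in a single cell. We examine this in the large-system limit of the original model: Rayleigh fading with a common covariance matrix, equal power allocation, and Gauss-Markov channel estimates with error parameter $0<\tau<1$. TPE of sufficiently high order strictly outperforms RZF with the best positive regularization, unless the limiting nonzero covariance spectrum is a point mass or an inverse Mar\v{c}enko-Pastur law.

Our main result is a closed-form upper bound on the signal-to-interference-and-noise ratio (SINR) of TPE of every order, in terms of $\tau$ and the RZF SINR alone. It holds for every covariance spectrum, load, and transmit power, and it is the best such bound when the RZF SINR is at least $1/(\sqrt2\tau)$. For $\tau^2\ge1/2$, the supremum of the per-user rate gain is exactly $\log_2\frac{1}{1-\tau^2}$, and two polynomial terms approach it. For $\tau^2\le1/2$, the gain is below $1.36$ bit, and there are channels on which it approaches one bit as $\tau\to0$. In terms of mean squared error with a common receiver gain, the upper bounds extend to all precoders, linear or not, when the covariance eigenvectors are uniformly random and unknown.
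\end{abstract}

\section{Introduction}

A massive MIMO base station (BS) uses $M$ antennas to serve $K$ user terminals (UTs) at once, and separates their signals by precoding. The usual benchmark is \emph{regularized zero-forcing (RZF)} \cite{Peel}. Its large-system performance and its optimal regularization are known, also for correlated channels and imperfect channel state information (CSI) \cite{Wagner}. Its cost lies in forming and inverting a large Gram matrix whenever the channel changes.

Multi-user detectors avoid such inversions by using a \emph{truncated polynomial expansion (TPE)} \cite{Moshavi,Honig}. M\"uller \emph{et al.} \cite{Mueller} and Zarei \emph{et al.} \cite{Zarei} brought this idea to the downlink, and Benzin \emph{et al.} \cite{Benzin} treated user-specific covariance matrices. In \cite{Mueller}, the $J$ polynomial coefficients are chosen to maximize the asymptotic SINR. RZF has a single parameter, so one might expect a gain from optimizing $J$ of them. None appeared in the simulations of \cite[Sec.~VI]{Mueller}, whose authors concluded that RZF can be viewed as an upper bound on TPE in a single cell. Gains over particular RZF schemes were reported for multi-cell systems in \cite{Kammoun}. We know of no earlier result that says when a single-cell gain exists or how large it can be.

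In this paper, we study both questions in the model of \cite{Mueller} with equal power allocation. We first identify the limit of the optimized SINR as $J$ grows. With imperfect CSI, this limit exceeds the SINR of optimized RZF for all covariance spectra outside one explicit family. The channel model simulated in \cite{Mueller} is outside that family.

Our main contribution is a bound on the gain that does not involve the covariance spectrum, the ratio $M/K$, or the signal-to-noise ratio (SNR). If optimized RZF has asymptotic SINR $\gR$, then the asymptotic SINR $\gamma$ of any TPE precoder satisfies
\begin{equation}\label{eq:intro}
\gamma\le\frac{\gR}{1-\tau^2}+\frac{\gR+\tau^{-2}-1}{1+\gamma}.
\end{equation}
For every $\tau$ and every value $\gR\ge1/(\sqrt2\tau)$, covariance matrices with two distinct eigenvalues come arbitrarily close to equality. We deduce the exact worst-case rate gain for $\tau^2\ge1/2$. For $\tau^2<1/2$ we do not determine it exactly. We show that it is below $1.36$ bit, and that it is at least one bit in the limit $\tau\to0$, although the gain is zero at $\tau=0$.

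The analysis builds on the formula of Ledoit and P\'ech\'e \cite{LP} for the overlap between sample and population eigenvectors, which underlies nonlinear covariance shrinkage \cite{LW,Bun}. The limit of TPE is a direct consequence of that formula. In this language, RZF corresponds to linear shrinkage, which is known to be optimal for inverse Wishart covariances \cite{Bun}. Our converse to this fact is in the spirit of the characterization of conjugate priors in \cite{DY}. The shrinkage function depends only implicitly on the covariance spectrum, and the new step behind \eqref{eq:intro} is to control its performance uniformly over all spectra.

\subsection{Notation}
Vectors and matrices are written in boldface. We use $(\cdot)^\He$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_2$ for the spectral norm. The open upper half-plane is $\C^+$, and $\delta_t$ is the unit mass at $t$. The Cauchy transform of a finite measure $\mu$ is $\int(z-\lambda)^{-1}d\mu(\lambda)$.

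\section{System Model}
This section states the assumptions, which are in force throughout the paper.

\subsection{Transmission Model}
The $k$th single-antenna UT observes $y_k={\bf h}_k^\He\bx+n_k$, with independent noise $n_k\sim\mathcal{CN}(0,\sigma^2)$.

\begin{assumption}\label{ass:channel}
The columns of ${\bf H}=[{\bf h}_1\ldots{\bf h}_K]$ are independent $\mathcal{CN}({\bf 0},\bPhi)$ vectors, and $\|\bPhi\|_2$ is bounded uniformly in $M$.
\end{assumption}

A linear precoder $\bG=[{\bf g}_1\ldots{\bf g}_K]$ maps the data $\bs\sim\mathcal{CN}({\bf 0},\bI_K)$ to $\bx=\bG\bs$, subject to $\tr(\bG\bG^\He)=P$. The SNR $\rho=P/\sigma^2\in(0,\infty)$ is fixed. The rate of UT $k$ is $\log_2(1+{\rm SINR}_k)$, where
\[
{\rm SINR}_k=\frac{|{\bf h}_k^\He{\bf g}_k|^2}{\sum_{n\ne k}|{\bf h}_k^\He{\bf g}_n|^2+\sigma^2}.
\]

\begin{assumption}\label{ass:regime}
$M$ and $K$ grow with $M/K\to\alpha\in(0,\infty)$. If $t_1,\ldots,t_M$ are the eigenvalues of $\bPhi$, then $\frac1K\sum_m\delta_{t_m}$ converges weakly. The restriction $\nu$ of the limit to $(0,\infty)$ is nonzero.
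\end{assumption}

We write $\nu_j=\int t^j d\nu(t)$. Note that $\nu$ has total mass $\nu_0\le\alpha$ and need not be a probability measure.

\subsection{Channel Information at the Transmitter}

\begin{assumption}\label{ass:csi}
The BS knows $\wH=\sqrt{1-\tau^2}\,{\bf H}+\tau{\bf N}$, where ${\bf N}$ is an independent copy of ${\bf H}$ and $0<\tau<1$.
\end{assumption}

Equivalently, ${\bf H}=\sqrt{1-\tau^2}\,\wH+\tau{\bf E}$, where ${\bf E}$ is an independent copy of $\wH$. We will use
\begin{equation}\label{eq:params}
\kappa=\frac{\tau^2}{1-\tau^2},\qquad \xi_0=\frac{1}{(1-\tau^2)\rho},\qquad \bR=\frac1K\wH^\He\wH,\qquad \bS=\frac1K\wH\wH^\He .
\end{equation}

\section{Spectral Precoding}

RZF and TPE are both \emph{spectral precoders}, by which we mean
\begin{equation}\label{eq:spectral}
\bG=\frac{\beta}{K}\wH f(\bR),
\end{equation}
where $f$ is a continuous function on $[0,\infty)$ and $\beta>0$ enforces the power constraint. This form corresponds to equal power weights in \cite{Mueller}. RZF uses $f_\xi(\lambda)=1/(\lambda+\xi)$ with $\xi>0$. TPE of order $J$ uses a polynomial of degree at most $J-1$.

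\subsection{Large-System SINR}
We start from two known results. The first is in \cite{SB}. The second is in \cite{Hachem,LP}; see also \cite[Th.~1]{Mueller}.

\begin{theorem}[Adapted from \cite{SB,Hachem,LP}]\label{th:MP}
The empirical eigenvalue distribution of $\bR$ converges almost surely to a compactly supported probability measure $\mu$ on $[0,\infty)$. The reciprocal $\omega(z)$ of its Cauchy transform satisfies
\begin{equation}\label{eq:MP}
z=\omega+\int\frac{t\,\omega}{\omega-t}\,d\nu(t)=\omega+\nu_1+\int\frac{t^2}{\omega-t}\,d\nu(t)
\end{equation}
for $z\in\C^+$ and for $z<0$. Moreover, for $z<0$,
\begin{equation}\label{eq:DE}
\frac zK\tr\big(\bPhi(z\bI-\bS)^{-1}\big)\xrightarrow{\rm a.s.}z-\omega(z).
\end{equation}
\end{theorem}

By Lemma~\ref{lem:omega} in Appendix~\ref{app:lemmas}, $\omega$ has boundary values $\omega(\lambda)$ almost everywhere, and $\mu$ has a density on $(0,\infty)$. Define
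\begin{equation}\label{eq:D}
q(\lambda)=|\omega(\lambda)|^2\ \ (\lambda>0),\qquad q(0)=0,\qquad D(\lambda)=\lambda^2+\xi_0\lambda+\kappa q(\lambda).
\end{equation}
The ratio $q(\lambda)/\lambda$ is the shrinkage function of \cite{LP}. It measures how much of the power sent along an eigenvector of $\bS$ leaks through the estimation error.

\begin{lemma}\label{lem:sinr}
If $\int\lambda|f|^2d\mu>0$, then ${\rm SINR}_k$ under \eqref{eq:spectral} converges in probability to the number $\gamma(f)$ given by
\begin{equation}\label{eq:mse}
\frac1{1+\gamma(f)}=1-\frac{|\int\lambda f\,d\mu|^2}{\int|f|^2D\,d\mu}
=\min_{c\in\C}\int\Big(|1-c\lambda f|^2+|cf|^2(\xi_0\lambda+\kappa q)\Big)d\mu .
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:sinr}.
\end{IEEEproof}

We let $\gR=\sup_{\xi>0}\gamma(f_\xi)$. We let $\gamma_J$ be the maximum of $\gamma(f)$ over nonzero polynomials of degree less than $J$. This is the SINR obtained with the optimal coefficients of \cite{Mueller}.

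\subsection{Review of RZF Precoding}
We need the RZF formulas of \cite{Wagner} in the following parametrization. For $u>0$, put
\[
\varphi(u)=\int\frac{t}{t+u}\,d\nu(t),\qquad \psi(u)=\int\frac{t^2}{(t+u)^2}\,d\nu(t).
\]
Given $\xi>0$, let $u=-\omega(-\xi)=1/\int f_\xi\,d\mu$, which increases continuously to infinity with $\xi$. Equation \eqref{eq:MP} gives $\xi=u(1-\varphi)$. Hence $0<\psi<\varphi<1$ and $d\xi/du=1-\psi$. Differentiating the Cauchy transforms of $\mu$ and $q\mu$ (Lemma~\ref{lem:omega}) at $-\xi$ yields
\begin{equation}\label{eq:moments}
\int\lambda f_\xi\,d\mu=\varphi,\qquad \int f_\xi^2\,d\mu=\frac{1}{u^2(1-\psi)},\qquad \int f_\xi^2q\,d\mu=\frac{\psi}{1-\psi}.
\end{equation}
Substituting into \eqref{eq:mse} and using $\lambda f_\xi=1-\xi f_\xi$, we obtain
\begin{equation}\label{eq:rzf}
\gamma(f_\xi)=\frac{\varphi^2(1-\psi)}{\psi\big((1-\varphi)^2+\kappa\big)+(\xi_0/u)(\varphi-\psi)} .
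\end{equation}
If $\xi\ge\xi_0$, then $\xi_0/u\le1-\varphi$, and therefore
\begin{equation}\label{eq:rzf0}
\frac1{\gamma(f_\xi)}\le\frac{1-\varphi}{\varphi}+\frac{\kappa\psi}{\varphi^2(1-\psi)},
\end{equation}
with equality at $\xi=\xi_0$.

\section{Analysis of TPE Precoding at High Order}

\subsection{The Limiting SINR}

\begin{theorem}\label{th:limit}
As $J\to\infty$, $\gamma_J$ increases to the number $\gamma_\infty$ given by
\begin{equation}\label{eq:limit}
\frac1{1+\gamma_\infty}=1-\int_{(0,\infty)}\frac{\lambda^2}{D(\lambda)}\,d\mu(\lambda).
\end{equation}
Every spectral precoder has $\gamma(f)\le\gamma_\infty$.
\end{theorem}
\begin{IEEEproof}
Completing the square in \eqref{eq:mse} gives
\begin{equation}\label{eq:excess}
\frac1{1+\gamma(f)}-\frac1{1+\gamma_\infty}=\min_c\int_{(0,\infty)}\Big|cf-\frac\lambda D\Big|^2D\,d\mu .
\end{equation}
The measure $D\mu$ is finite and compactly supported, so polynomials are dense in $L^2(D\mu)$. This space contains $\lambda/D$, because $\lambda^2\le D$.
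\end{IEEEproof}

The value $\gamma_\infty$ also limits much larger classes of precoders. To include nonlinear ones, we measure performance by
\[
{\rm MSE}=\inf_{a\in\C}\frac1K\E\|\bs-a{\bf y}\|^2,\qquad {\bf y}=[y_1\ldots y_K]^{\mathsf T},
\]
under the constraint $\E\|\bx\|^2\le P$. The corresponding effective SINR is $1/{\rm MSE}-1$.

\begin{theorem}\label{th:blind}
We have $\liminf{\rm MSE}\ge1/(1+\gamma_\infty)$ in each of the following cases.
\begin{enumerate}
\item $\bx=\wH p(\bR)\bs$, where the degree and the coefficients of the polynomial $p$ depend arbitrarily on $\wH$ and $\bPhi$.
\item $\bx$ is any measurable function of $(\wH,\bs)$, and the channel covariance is ${\bf U}\bPhi{\bf U}^\He$ for a Haar unitary ${\bf U}$ unknown to the BS.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:blind}.
\end{IEEEproof}

\subsection{When RZF Is an Upper Bound}
Let $\pi_\nu$ be the law of $1/t$ when $t$ has law $\nu/\nu_0$. We call $\nu$ \emph{exceptional} if the Cauchy transform $Y(v)$ of $\pi_\nu$ satisfies
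\begin{equation}\label{eq:exceptional}
v=\frac1Y+\frac{a+b}{1-aY}\qquad\text{for some } a\ge0,\ b>0 .
\end{equation}
For $a=0$, this says that $\nu$ is a point mass. For $a>0$, it says that $\pi_\nu$ is the Mar\v{c}enko-Pastur law with scale $a$ and rate $1+b/a$, as happens when $\bPhi$ is an inverse Wishart matrix.

\begin{theorem}\label{th:rigid}
We have $\gamma_\infty=\gR$ if and only if $\nu$ is exceptional. For every other $\nu$, we have $\gamma_J>\gR$ for all sufficiently large $J$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:rigid}.
\end{IEEEproof}

\begin{remark}
The simulations in \cite{Mueller} use $[\bPhi]_{i,j}=r^{|i-j|}$ with $r=0.1$. By Szeg\H{o}'s theorem, $\pi_\nu$ is the law of $(1+r^2-2r\cos\vartheta)/(1-r^2)$ with $\vartheta$ uniform. This is an arcsine law, so $\nu$ is not exceptional and TPE eventually surpasses RZF. The theorem says nothing about the size of this gain, and it does not conflict with the curves in \cite{Mueller}, which have $J\le5$.
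\end{remark}

\section{The Largest Gain of TPE over RZF}

\subsection{Upper Bound}
For $g\ge0$, let $\Gamma(g)$ be the positive solution of
\begin{equation}\label{eq:Gamma}
\Gamma=(1+\kappa)g+\frac{g+1/\kappa}{1+\Gamma}.
\end{equation}
It is the root of a quadratic, and it is continuous and increasing in $g$. The following theorem is equivalent to \eqref{eq:intro}.

\begin{theorem}\label{th:main}
For all $\nu$, $\alpha$, $\rho$, and $\tau$, we have $\gamma_\infty\le\Gamma(\gR)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The proof gives the stronger inequality $\gamma_\infty\le\Gamma(\gamma(f_{\xi_0}))$, in which RZF is tuned without any knowledge of $\bPhi$.

\subsection{Matching Examples}
The next theorem shows that $\Gamma(g)$ cannot be lowered for any $g\ge1/(\sqrt2\tau)$, since $\alpha$ may be taken large.

\begin{theorem}\label{th:examples}
Fix $\tau\in(0,1)$ and $\delta>0$.
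\begin{enumerate}
\item Let $\alpha>1$ and $g\ge1/(\sqrt2\tau)$. There is a covariance with two distinct positive eigenvalues such that, for all sufficiently large $\rho$,
\[
\gR\le g+\delta,\qquad \frac1{1+\gamma_\infty}\le\frac1{1+\Gamma(g)}+\frac{\kappa}{\alpha-1}+\delta .
\]
\item There are $\alpha$, $\rho$, and a covariance with two distinct positive eigenvalues such that
\[
\frac{1+\gamma_2}{1+\gR}\ge\frac1{1-\tau^2}-\delta .
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:examples}.
\end{IEEEproof}

Both examples have fewer than $K$ strong directions and many weak ones. The weak directions lift the small eigenvalues of $\bR$ while adding little leakage, an effect known in regression as implicit ridge regularization \cite{Kobak}. The best precoder inverts these small eigenvalues and backs off on the large ones. RZF always backs off most on the small ones.

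\subsection{Gain in Rate}
Let $\Delta=\log_2\frac{1+\gamma_\infty}{1+\gR}$ be the per-user rate gain of high-order TPE.

\begin{corollary}\label{cor:rate}
The following statements hold.
\begin{enumerate}
\item If $\tau^2\ge1/2$, the supremum of $\Delta$ over $\nu$, $\alpha$, and $\rho$ equals $\log_2\frac1{1-\tau^2}$.
\item If $\tau^2\le1/2$, then $\Delta\le\log_2\frac{1+\sqrt{17}}2<1.36$. In addition, $\Delta\le1$ unless
\begin{equation}\label{eq:window}
\frac{1-\tau}{2\tau}\le\gR<\frac1{\sqrt2\tau}.
\end{equation}
\item For every fixed $\alpha>1$, we have $\liminf_{\tau\to0}\sup_{\nu,\rho}\Delta\ge1$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:rate}.
\end{IEEEproof}

\section{Numerical Examples}
We evaluate the first part of Theorem~\ref{th:examples} at $\alpha=4$, the ratio simulated in \cite{Mueller}. For $\tau=0.1$ and $g=7.1$, it gives a channel on which RZF achieves at most $3.02$ bit/s/Hz per UT, while TPE achieves at least $3.85$. For $\tau=0.4$ and $g=1.77$, the two numbers are $1.47$ and $1.83$. These are worst-case channels with a large eigenvalue spread and a high SNR, and we give no bound on the order $J$ that they require.

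\begin{remark}
Precoders that use the eigenvectors of $\bPhi$, such as RZF with a matrix regularizer \cite{Hoydis}, are not subject to Theorem~\ref{th:main}. For instance, $\bG\propto\bPhi^{-1}\wH(\wH^\He\bPhi^{-1}\wH)^{-1}$ is zero-forcing on the whitened channel. Its SINR tends to $(\alpha-1)/\kappa$ as $\rho\to\infty$ \cite{Wagner}, which is of order $\tau^{-2}$. On the channels of Theorem~\ref{th:examples} with $g=1/(\sqrt2\tau)$, Theorem~\ref{th:main} gives $\gamma_\infty=\mathcal{O}(\tau^{-1})$. As $\tau\to0$, TPE therefore loses half of this rate, whatever its order.
\end{remark}

\section{Conclusion}
With imperfect CSI and a common covariance matrix, RZF bounds the asymptotic performance of TPE only for white and inverse Wishart spectra. For all other spectra, the additional coefficients of TPE eventually give a gain. We have bounded this gain in closed form and shown that the bound is tight for $\gR\ge1/(\sqrt2\tau)$. If $\tau^2\le1/2$, no choice of order or coefficients gains as much as $1.36$ bit per UT. It remains open whether this constant can be replaced by one bit, which is a question only about the range \eqref{eq:window}.

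\appendices

\section{Useful Lemmas}\label{app:lemmas}

We use without further mention that $\|\bS\|_2$ has bounded moments and that $\limsup\|\bS\|_2$ is almost surely bounded by a constant.

\begin{lemma}[Schwarz integral formula]\label{lem:schwarz}
Let $F$ be bounded and analytic on $\C^+$, with $F(z)=\mathcal{O}(1/|z|)$ at infinity. Then $F$ has boundary values almost everywhere, and
\[
F(z)=\frac1\pi\int_{\mathbb R}\frac{\im F(\lambda)}{\lambda-z}\,d\lambda,\qquad z\in\C^+ .
\]
\end{lemma}
\begin{IEEEproof}
Such a function belongs to the Hardy space $H^2(\C^+)$, where the formula is standard \cite[Ch.~II--III]{Garnett}.
\end{IEEEproof}

\begin{lemma}[Properties of $\omega$]\label{lem:omega}
For $z\in\C^+$,
\begin{equation}\label{eq:S}
\int\frac{t^2}{|\omega(z)-t|^2}\,d\nu(t)<1 .
\end{equation}
The functions $z-\omega$ and $z/\omega$ are bounded on $\C^+$. On $(0,\infty)$, $\mu$ has the density $\im\omega/(\pi|\omega|^2)$. Finally,
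\begin{equation}\label{eq:qmu}
q\,d\mu=\frac1\pi\im\omega(\lambda)\,d\lambda,\qquad \int\frac{q(\lambda)}{z-\lambda}\,d\mu(\lambda)=z-\omega(z)-\nu_1 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
The imaginary part of \eqref{eq:MP} reads $\im z=\im\omega\,(1-\int t^2|\omega-t|^{-2}d\nu)$, which gives the classical inequality \eqref{eq:S}; see \cite{SB}. By \eqref{eq:MP} and the Cauchy-Schwarz inequality,
\[
|z-\omega-\nu_1|\le\sqrt{\nu_2},\qquad |z/\omega-1|\le\sqrt{\nu_0}.
\]
Both functions are $\mathcal{O}(1/|z|)$, since $\omega\sim z$ at infinity. The second is the Cauchy transform of $\lambda\,d\mu$. Applying Lemma~\ref{lem:schwarz} to it gives the density of $\mu$, and hence the first identity in \eqref{eq:qmu}. Applying Lemma~\ref{lem:schwarz} to the first function gives the second identity.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:sinr}}\label{app:sinr}

Let $(\lambda_i,\bv_i)$, $i=1,\ldots,K$, be the eigenpairs of $\bR$. For $\lambda_i>0$, put $\bu_i=\wH\bv_i/\sqrt{K\lambda_i}$ and $q_i=\lambda_i\bu_i^\He\bPhi\bu_i$. For $\lambda_i=0$, put $q_i=0$. The measure $\frac1K\sum_iq_i\delta_{\lambda_i}$ has Cauchy transform $\frac1K\tr(\bPhi\bS(z\bI-\bS)^{-1})$. By \eqref{eq:DE} and \eqref{eq:qmu}, almost surely
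\begin{equation}\label{eq:LP}
\frac1K\sum_iq_i\delta_{\lambda_i}\to q\mu\quad\text{weakly},
\end{equation}
which is the formula of \cite{LP}. Now write
\[
\beta^{-1}{\bf H}^\He\bG=\sqrt{1-\tau^2}\,\bR f(\bR)+\frac\tau K{\bf E}^\He\wH f(\bR).
\]
The law of $\bR$ is unitarily invariant, so $[F(\bR)]_{k,k}\to\int F\,d\mu$ in probability for continuous $F$. Given $\wH$, row $k$ of the second term is a centered Gaussian vector. Its covariance has spectral norm $\mathcal{O}(1/K)$ and trace $\frac{\tau^2}K\sum_iq_i|f(\lambda_i)|^2$.

Consequently, entry $(k,k)$ of $\beta^{-1}{\bf H}^\He\bG$ tends to $\sqrt{1-\tau^2}\int\lambda f\,d\mu$. The squared norm of row $k$ tends to $(1-\tau^2)\int|f|^2(\lambda^2+\kappa q)\,d\mu$. The power constraint gives $\sigma^2/\beta^2\to(1-\tau^2)\xi_0\int\lambda|f|^2d\mu$. These three limits prove the first equality in \eqref{eq:mse}. The second follows by minimizing a quadratic in $c$.

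\section{Proof of Theorem~\ref{th:blind}}\label{app:blind}

\subsection{Reduction to the Overlaps}
Let $e(\lambda,q)=1-\lambda^2/(\lambda^2+\xi_0\lambda+\kappa q)$, with $e(0,q)=1$. This function is bounded and continuous on $[0,\infty)^2$, and it is concave in $q$. We claim that
\begin{equation}\label{eq:finite}
{\rm MSE}\ge\E\,\frac1K\sum_ie(\lambda_i,q_i).
\end{equation}
Fix $a$, put $\bx'=a\sqrt{1-\tau^2}\,\bx$, and let $\bPhi$ denote the actual covariance. Averaging over ${\bf E}$ and the noise, and using $\E\|\bx\|^2\le P$, gives
\[
\frac1K\E\|\bs-a{\bf y}\|^2\ge\E\Big[\frac1K\|\bs-\wH^\He\bx'\|^2+\bx'^\He(\kappa\bPhi+\xi_0\bI)\bx'\Big].
\]

In the first case, $\bx'=\sum_{\lambda_i>0}p_i\bu_i\bv_i^\He\bs$, where the scalars $p_i$ do not depend on $\bs$. The cross terms vanish on averaging over $\bs$, and minimizing over each $p_i$ gives \eqref{eq:finite}.

In the second case, we may replace $\bPhi$ by $\E[\bPhi|\wH]$. The joint law of $(\bPhi,\wH)$ is invariant under $(\bPhi,\wH)\mapsto({\bf U}_1\bPhi{\bf U}_1^\He,{\bf U}_1\wH{\bf U}_2)$ for fixed unitaries ${\bf U}_1,{\bf U}_2$. An equivariant version of $\E[\bPhi|\wH]$ therefore commutes with every reflection $\bI-2\bu_i\bu_i^\He$, so each $\bu_i$ is an eigenvector of it. Minimizing over each coordinate $\bu_i^\He\bx'$ gives the lower bound $\E\frac1K\sum_ie(\lambda_i,\E[q_i|\wH])$. Jensen's inequality now gives \eqref{eq:finite}. The random rotation does not change the law of the pairs $(\lambda_i,q_i)$, so we take $\bPhi$ deterministic from here on.

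\subsection{Concentration of the Overlaps}
Weak convergence in \eqref{eq:LP} is not enough to evaluate \eqref{eq:finite}. We also need
\begin{equation}\label{eq:QE}
\limsup\E\frac1K\sum_iq_i^2\le\int q^2d\mu .
\end{equation}
Results for individual eigenvectors are available under regularity conditions on $\nu$ \cite{Ding,Lin}. The averaged statement \eqref{eq:QE} needs no such conditions, and follows from the variance argument familiar from quantum ergodicity.

Fix $z=x+\mathrm{i}y\in\C^+$ and let ${\bf Q}=(z\bI-\bR)^{-1}$. Let $\bS'$ be $\bS$ with the first two columns $\widehat{\bf h}_1,\widehat{\bf h}_2$ of $\wH$ removed. The Schur complement formula gives
\[
\sqrt K\,Q_{12}=X\,(Q_{11}Q_{22}-Q_{12}Q_{21}),\qquad X=\frac z{\sqrt K}\widehat{\bf h}_1^\He(z\bI-\bS')^{-1}\widehat{\bf h}_2 .
\]
The factor in parentheses is bounded and tends to $\omega^{-2}$ in probability, by unitary invariance. The fourth moment of $X$ is bounded. The identity ${\bf Q}{\bf Q}^\He=-\im{\bf Q}/y$ and exchangeability give
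\[
(K-1)\E|Q_{12}|^2=\E\big[-\im Q_{11}/y-|Q_{11}|^2\big]\to|\omega|^{-2}(\im\omega/y-1).
\]
Hence $\lim\E|X|^2\le|\omega|^2\im\omega/y$. Since $\bS-\bS'$ has rank at most two, we also have
\[
\E|X|^2=\frac1K\E\big\|z\bPhi^{1/2}(z\bI-\bS)^{-1}\bPhi^{1/2}\big\|^2+o(1).
\]
Put $T(z)=\frac1K\E\|\bPhi^{1/2}\bS(z\bI-\bS)^{-1}\bPhi^{1/2}\|^2$. The triangle inequality gives
\begin{equation}\label{eq:T}
\limsup yT(z)\le\big(|\omega|\sqrt{\im\omega}+\sqrt{\nu_2y}\big)^2 .
\end{equation}
There are also constants $L,C$, independent of $y$, such that $\limsup T(z)\le C/x^2$ for $|x|>L$.

Expanding in the eigenvectors of $\bS$ and integrating over $x$, we find
\[
\frac y\pi\int_{\mathbb R}T(z)\,dx=\E\frac1K\sum_{i,j}\lambda_i\lambda_j|\bu_i^\He\bPhi\bu_j|^2\frac{4y^2}{4y^2+(\lambda_i-\lambda_j)^2}\ge\E\frac1K\sum_iq_i^2 .
\]
For fixed $y$, we have $T(z)\le C_y/(1+x^2)$ uniformly in $K$, so Fatou's lemma applies to the upper limit. We use \eqref{eq:T} on $[-L,L]$ and then let $y\to0$. By bounded convergence, the left side of \eqref{eq:QE} is at most $\frac1\pi\int|\omega|^2\im\omega\,d\lambda=\int q^2d\mu$.

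For every bounded continuous $F\ge0$, \eqref{eq:LP} and \eqref{eq:QE} imply
\[
\limsup\E\frac1K\sum_i\big(q_i-F(\lambda_i)\big)^2\le\int(q-F)^2d\mu .
\]
The right side can be made arbitrarily small. As $e$ is bounded and uniformly continuous on compact sets, the right side of \eqref{eq:finite} tends to $\int e(\lambda,q(\lambda))\,d\mu=1/(1+\gamma_\infty)$.

\section{Proof of Theorem~\ref{th:rigid}}\label{app:rigid}

Suppose that $\gR=\gamma_\infty$. By \eqref{eq:excess}, some sequence of multiples of the functions $f_\xi$ converges to $\lambda/D$ in $L^2(D\mu)$. A subsequence converges $\mu$-almost everywhere on $(0,\infty)$. Thus $D/\lambda$ is a pointwise limit of affine functions and is itself affine. This means that
\begin{equation}\label{eq:quadratic}
q(\lambda)=c_1\lambda+c_2\lambda^2\qquad\mu\text{-a.e.}
\end{equation}
for some real $c_1,c_2$.

Put $v=1/\omega(z)$. By \eqref{eq:MP}, $z-\omega=-\nu_0Y(v)$. The Cauchy transforms of $\lambda\,d\mu$ and $\lambda^2d\mu$ are $z/\omega-1$ and $z(z/\omega-1)-\nu_1$. By \eqref{eq:qmu}, condition \eqref{eq:quadratic} is therefore equivalent to
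\begin{equation}\label{eq:Y}
c_2\nu_0^2\,vY^2-c_1\nu_0\,vY+(1-c_2)(\nu_0Y+\nu_1)=0 .
\end{equation}
This holds on an open set of $v$, and hence on the whole lower half-plane.

Letting $v\to-\mathrm{i}\infty$, so that $vY\to1$, gives $c_1\nu_0=(1-c_2)\nu_1$. If $c_1=0$, then $c_2=1$ and \eqref{eq:Y} forces $Y=0$, which is impossible. Dividing by $c_1\nu_0$, we obtain
\begin{equation}\label{eq:Y2}
avY^2-vY+bY+1=0,\qquad a=\frac{c_2\nu_0}{c_1},\quad b=\frac{\nu_0}{\nu_1}>0 .
\end{equation}
This is the equation in \eqref{eq:exceptional}, and it remains to check that $a\ge0$. The solution with $vY\to1$ is analytic at infinity, with real coefficients. Its expansion shows that $\pi_\nu$ has compact support, mean $a+b$, and variance $a(a+b)$. The mean is positive, so $a\ge0$.

Conversely, let $\nu$ be exceptional. Then the quadratic equation in \eqref{eq:Y2} holds. Since $Y(0)=-\nu_1/\nu_0$, evaluating it at $v=0$ gives $b=\nu_0/\nu_1$. The choice $c_1=(b+a/\nu_0)^{-1}>0$ and $c_2=ac_1/\nu_0\ge0$ gives \eqref{eq:Y}, and hence \eqref{eq:quadratic}. Thus $\lambda/D$ is proportional to $f_\xi$ with $\xi=(\xi_0+\kappa c_1)/(1+\kappa c_2)>0$, and $\gR=\gamma_\infty$. The last claim of the theorem follows from Theorem~\ref{th:limit}.

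\section{Proof of Theorem~\ref{th:main}}\label{app:main}

In this appendix, $u$, $\varphi$, and $\psi$ are evaluated at $\xi=\xi_0$. The main step is the following lemma.

\begin{lemma}\label{lem:key}
Let $m>0$ solve $m(1-\psi+\kappa+m)=\kappa\psi$. Then
\[
\frac1{1+\gamma_\infty}\ge1-\varphi+m .
\]
\end{lemma}
\begin{IEEEproof}
Subtracting \eqref{eq:MP} at $-\xi_0$ from \eqref{eq:MP} at $z\in\C^+$ gives
\begin{equation}\label{eq:eta}
\eta(z):=\frac{z+\xi_0}{\omega+u}=1+\int\frac{t^2}{(\omega-t)(t+u)}\,d\nu(t).
\end{equation}
By \eqref{eq:S} and the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:disc}
|\eta-1|^2\le\psi<1
\end{equation}
on $\C^+$, and hence almost everywhere on the real line.

Consider $\lambda>0$ with $\im\omega(\lambda)>0$. Both \eqref{eq:MP} and \eqref{eq:eta} hold at $z=\lambda$ by continuity. Taking imaginary parts in \eqref{eq:eta} and in $\lambda/\omega=1+\int t(\omega-t)^{-1}d\nu$ gives
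\begin{equation}\label{eq:compare}
\frac{\lambda+\xi_0}{|\omega+u|^2}=\int\frac{t}{t+u}\,\frac{t}{|\omega-t|^2}\,d\nu\le\int\frac{t}{|\omega-t|^2}\,d\nu=\frac{\lambda}{q(\lambda)} .
\end{equation}
Recall that $\varphi=\int\lambda(\lambda+\xi_0)^{-1}d\mu$. Using \eqref{eq:limit}, then \eqref{eq:qmu} and \eqref{eq:compare}, we obtain
\begin{align}
\frac1{1+\gamma_\infty}-(1-\varphi)
&=\int_{(0,\infty)}\Big(\frac{\lambda}{\lambda+\xi_0}-\frac{\lambda^2}{D}\Big)d\mu\nonumber\\
&=\int_{(0,\infty)}\frac{\kappa q\,d\mu}{(\lambda+\xi_0)^2+\kappa(\lambda+\xi_0)q/\lambda}\nonumber\\
&\ge\frac\kappa\pi\int_0^\infty\frac{\im\omega\,d\lambda}{|\omega+u|^2\,(|\eta|^2+\kappa)} .\label{eq:chain}
\end{align}

Put $c=m+\kappa$. The equation for $m$ becomes $c(c+1-\psi)=\kappa(1+c)$. Together with \eqref{eq:disc}, it gives
\begin{equation}\label{eq:square}
(1+c)(|\eta|^2+\kappa)=|\eta+c|^2+c\big(|\eta-1|^2-\psi\big)\le|\eta+c|^2 .
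\end{equation}
The resulting integral can be evaluated exactly. The function $F=(\eta+c)^{-1}-(1+c)^{-1}$ is bounded by \eqref{eq:disc}, and it is $\mathcal{O}(1/|z|)$. It is continuous and real on the negative axis, where $\eta(-\xi_0)=1-\psi$. For almost every $\lambda>0$,
\[
\im F(\lambda)=\frac{(\lambda+\xi_0)\im\omega}{|\omega+u|^2|\eta+c|^2}.
\]
Letting $z\to-\xi_0$ in Lemma~\ref{lem:schwarz} gives
\begin{equation}\label{eq:residue}
\frac1\pi\int_0^\infty\frac{\im\omega\,d\lambda}{|\omega+u|^2|\eta+c|^2}=F(-\xi_0)=\frac{\psi}{(1+c)(1-\psi+c)} .
\end{equation}
By \eqref{eq:square} and \eqref{eq:residue}, the expression in \eqref{eq:chain} is at least $\kappa\psi/(1-\psi+c)=m$.
\end{IEEEproof}

We now eliminate $\varphi$ and $\psi$. Put $g=\gamma(f_{\xi_0})$ and $e=1-\varphi+m$. We claim that
\begin{equation}\label{eq:claim}
1-e-e^2/\kappa\le g\,e\,(1+\kappa+e).
\end{equation}
We may assume that the left side is positive. Let $B(x)=(1+\kappa+x)/(1-x-x^2/\kappa)$. Solving the equation for $m$ with respect to $\psi$ gives
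\begin{equation}\label{eq:B}
\frac{\kappa\psi}{1-\psi}=mB(m).
\end{equation}
We have $1\le(1-e)B(e)$. We also have $B(m)\le\varphi B(e)$, because $m\le e$ and
\[
1-e-e^2/\kappa\le(1-m-m^2/\kappa)-(1-\varphi)\le\varphi\,(1-m-m^2/\kappa).
\]
Hence \eqref{eq:rzf0} yields
\[
\frac1g=\frac{1-\varphi}{\varphi}+\frac{mB(m)}{\varphi^2}\le\frac{(1-\varphi)(1-e)+m}{\varphi}\,B(e)=eB(e),
\]
which is \eqref{eq:claim}.

The left side of \eqref{eq:claim} decreases with $e$ and the right side increases. By Lemma~\ref{lem:key}, the inequality also holds with $1/(1+\gamma_\infty)$ in place of $e$. Multiplying by $1+\gamma_\infty$ gives
\[
\gamma_\infty\le(1+\kappa)g+\frac{g+1/\kappa}{1+\gamma_\infty}.
\]
Thus $\gamma_\infty\le\Gamma(g)\le\Gamma(\gR)$.

\section{Proof of Theorem~\ref{th:examples}}\label{app:examples}

For the first part, let
\[
\theta=\frac1{1+\kappa g},\qquad \nu=\theta\delta_1+(\alpha-\theta)\delta_\varepsilon,
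\]
and let $\varepsilon\to0$.

\subsection{RZF in the First Example}
Dropping the last term in the denominator of \eqref{eq:rzf} gives a bound on $\gamma=\gamma(f_\xi)$ that holds for every $\rho$.

If $u\le\sqrt\varepsilon$, then $\psi\ge\theta/(1+\sqrt\varepsilon)^2$. Hence $\gamma\le(1-\psi)/(\kappa\psi)\le g+o(1)$.

If $u>\sqrt\varepsilon$, then $\varepsilon/(\varepsilon+u)\le2\sqrt\varepsilon/(1+u)$. Hence $\varphi^2/\psi\le\theta+o(1)$ uniformly in $u$, and
\[
\gamma\big((1-\varphi)^2+\kappa\big)+\varphi^2\le\theta+o(1).
\]
Minimizing the left side over $\varphi$ gives $\kappa\gamma+\gamma/(1+\gamma)\le\theta+o(1)$. To conclude that $\gamma\le g+o(1)$, it suffices to check that $\theta\le\kappa g+g/(1+g)$. With $x=\kappa g$, this inequality reads
\[
1+x\le x(1+g)(2+x).
\]
It holds because $\kappa g^2\ge1/2$, so that $x(1+g)\ge x+1/2$. We have shown that $\gR\le g+o(1)$, uniformly in $\rho$.

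\subsection{TPE in the First Example}
Since $\alpha>1$, there is $u_0>0$ with $\varphi(u_0)=1$, and $u$ ranges over $(u_0,\infty)$ as $\xi$ ranges over $(0,\infty)$. In particular, $\mu(\{0\})=\lim_{\xi\to0}\xi/u=0$. Put $r(\lambda)=\kappa q(\lambda)/\lambda^2$. For fixed $\varepsilon$, \eqref{eq:limit} shows that
\[
\frac1{1+\gamma_\infty}\to\int\frac r{1+r}\,d\mu\qquad\text{as }\rho\to\infty .
\]

Let $m\in(0,\theta)$ solve $m(1-\theta+\kappa+m)=\kappa\theta$. As in \eqref{eq:B}, we have $mB(m)=\kappa\theta/(1-\theta)=1/g$, which means that $m=1/(1+\Gamma(g))$. Define $u_1$ by $1/(1+u_1)=1-m/\theta$, and let $u_2=\sqrt\varepsilon$. Both exceed $u_0$ for small $\varepsilon$. Let $\xi_1,\xi_2$ be the corresponding regularizations, so that $\xi_2/\xi_1\to0$. Put $\chi_i=\lambda/(\lambda+\xi_i)$.

The quantity $r/(1+r)$ is at most $r$, and it is also at most $\ell=(1-\chi_1)^2+\chi_1^2r$. Moreover,
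\[
(1-\chi_2^2)\ell\ge(1-\chi_2)(1-2\chi_1)\ge1-\chi_2-2\xi_2/\xi_1 .
\]
Combining the two upper bounds with weights $1-\chi_2^2$ and $\chi_2^2$ gives
\begin{equation}\label{eq:test}
\frac r{1+r}\le\ell-(1-\chi_2)+(1-\chi_2^2)r+\frac{2\xi_2}{\xi_1}.
\end{equation}
We integrate each term using \eqref{eq:moments}.

At $u_1$, we have $\varphi\to\theta-m$ and $\psi\to(\theta-m)^2/\theta$. The equation $m(1-\theta+m)=\kappa(\theta-m)$ then gives
\[
\int\ell\,d\mu=\frac{(1-\varphi)^2+\kappa\psi}{1-\psi}\to1-\theta+m .
\]
At $u_2$, both $\varphi$ and $\psi$ tend to $\theta$. In particular, $\int(1-\chi_2)\,d\mu\to1-\theta$.

Finally, $u_0\to0$ and $\varphi(u_0)=1$ imply $\psi(u_0)\to\theta+(1-\theta)^2/(\alpha-\theta)$. Therefore
\[
\int(1-\chi_2^2)r\,d\mu=\frac\kappa{1-\psi(u_0)}-\frac\kappa{1-\psi(u_2)}\to\frac\kappa{\alpha-1}.
\]
The integral of the right side of \eqref{eq:test} thus tends to $m+\kappa/(\alpha-1)$. Choosing $\varepsilon$ small and then $\rho$ large proves the first part.

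\subsection{The Example with Two Terms}
Fix $t>1$, and let
\[
\nu=\theta\delta_t+\theta^{-2}\delta_{\theta^2},\qquad \alpha=\nu_0,\qquad \xi_0=\theta^2,\qquad\theta\to0 .
\]
Then $\nu_1=1+\theta t$, and $\nu_j=\theta t^j+\mathcal{O}(\theta^2)$ for $j\ge2$. By \eqref{eq:MP}, the Laurent coefficients of $\omega$ and $1/\omega$ at infinity are polynomials in $\nu_1,\nu_2,\ldots$. Coefficient by coefficient,
\[
z-\omega-\nu_1=\frac{\theta t^2}{z-1-t}+\mathcal{O}(\theta^2),\qquad \frac1\omega=\frac{1-\theta}{z-1}+\frac\theta{z-1-t}+\mathcal{O}(\theta^2).
\]
For every fixed polynomial $p$, it follows that
\[
\int p\,d\mu=(1-\theta)p(1)+\theta p(1+t)+\mathcal{O}(\theta^2),\qquad \int pq\,d\mu=\theta t^2p(1+t)+\mathcal{O}(\theta^2).
\]
Let $r_t=\kappa t^2/(1+t)^2$. Let $f$ be the affine function with $f(1)=1$ and $(1+t)f(1+t)=1/(1+r_t)$. Taking $c=1$ in \eqref{eq:mse} gives
\[
\frac1{1+\gamma_2}\le\frac{\theta r_t}{1+r_t}+\mathcal{O}(\theta^2).
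\]

For RZF, we have $\varphi\le\min(1,\nu_1/u)$, so $\varphi\,(t+u)\le t+\nu_1$. We also have $\psi\ge\theta t^2/(t+u)^2$. By \eqref{eq:rzf},
\[
\gR\le\sup_{\xi>0}\frac{\varphi^2}{\kappa\psi}\le\frac{(t+\nu_1)^2}{\kappa\theta t^2}=\frac{1+\mathcal{O}(\theta)}{\theta r_t}.
\]
Thus $\liminf_{\theta\to0}(1+\gamma_2)/(1+\gR)\ge1+r_t$. This tends to $1+\kappa=1/(1-\tau^2)$ as $t\to\infty$.

\section{Proof of Corollary~\ref{cor:rate}}\label{app:rate}

\emph{Part 1.} Put $g=\gR$. Here $\kappa\ge1$, and $\Gamma(g)\ge g$, so the last term in \eqref{eq:Gamma} is at most one. Hence
\[
1+\Gamma(g)\le2+(1+\kappa)g\le(1+\kappa)(1+g).
\]
Theorem~\ref{th:main} gives the upper bound, and the second part of Theorem~\ref{th:examples} matches it.

\emph{Part 2.} Again put $g=\gR$. Here $\kappa\le1$. We first show that, for $C\ge2$,
\begin{equation}\label{eq:C}
\kappa\ge\kappa_0:=\frac1{C(C-1)g(1+g)}\quad\Longrightarrow\quad1+\Gamma(g)\le C(1+g).
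\end{equation}
By \eqref{eq:Gamma}, the conclusion is equivalent to
\[
\kappa g+\frac{g+1/\kappa}{C(1+g)}\le(C-1)(1+g).
\]
The left side is convex in $\kappa$. It equals $g+1/C$ at $\kappa=1$, and it is at most $(C-1)g+1/C$ at $\kappa=\kappa_0$. This proves \eqref{eq:C}.

If $g\ge1/(\sqrt2\tau)$, then \eqref{eq:C} applies with $C=2$. If $g\ge(1-\tau)/(2\tau)$, then $4g(1+g)\ge1/\kappa$, so \eqref{eq:C} applies with $C=(1+\sqrt{17})/2$.

It remains to show that $\Delta\le1$ when $g<(1-\tau)/(2\tau)$. For $\xi\ge\xi_0$, put $v=1-\varphi$. Using $\psi\le\varphi$ in \eqref{eq:rzf0} gives
\begin{equation}\label{eq:low}
g\ge\frac{v(1-v)}{v^2+\kappa}.
\end{equation}
The right side equals $(1-\tau)/(2\tau)$ at $v_*=\tau/(1+\tau)$. Since $v$ increases continuously to one with $\xi$, its value $v_0$ at $\xi_0$ must exceed $v_*$. We have $v_*^2+2\kappa v_*=\kappa$, so $v_0^2+2\kappa v_0\ge\kappa$. By \eqref{eq:low} and Lemma~\ref{lem:key},
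\[
\frac1{1+g}\le\frac{v_0^2+\kappa}{v_0+\kappa}\le2v_0\le\frac2{1+\gamma_\infty}.
\]

\emph{Part 3.} Apply the first part of Theorem~\ref{th:examples} with $g=1/(\sqrt2\tau)$ and $\delta=\tau^2$. By \eqref{eq:Gamma}, $\tau\Gamma(g)\to\sqrt2$ as $\tau\to0$, while $\kappa/(\alpha-1)=\mathcal{O}(\tau^2)$. Hence $(1+\gamma_\infty)/(1+\gR)\ge2-o(1)$.

\begin{thebibliography}{99}

\bibitem{Peel}
C.~B. Peel, B.~M. Hochwald, and A.~L. Swindlehurst, ``A vector-perturbation technique for near-capacity multiantenna multiuser communication, Part I: Channel inversion and regularization,'' \emph{IEEE Trans. Commun.}, vol.~53, no.~1, pp.~195--202, 2005.

\bibitem{Wagner}
S.~Wagner, R.~Couillet, M.~Debbah, and D.~T.~M. Slock, ``Large system analysis of linear precoding in correlated MISO broadcast channels under limited feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~7, pp.~4509--4537, 2012.

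\bibitem{Moshavi}
S.~Moshavi, E.~G. Kanterakis, and D.~L. Schilling, ``Multistage linear receivers for DS-CDMA systems,'' \emph{Int. J. Wireless Inf. Netw.}, vol.~3, no.~1, pp.~1--17, 1996.

\bibitem{Honig}
M.~L. Honig and W.~Xiao, ``Performance of reduced-rank linear interference suppression,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~5, pp.~1928--1946, 2001.

\bibitem{Mueller}
A.~M\"uller, A.~Kammoun, E.~Bj\"ornson, and M.~Debbah, ``Linear precoding based on polynomial expansion: Reducing complexity in massive MIMO,'' arXiv:1310.1806, 2013.

\bibitem{Zarei}
S.~Zarei, W.~Gerstacker, R.~R. M\"uller, and R.~Schober, ``Low-complexity linear precoding for downlink large-scale MIMO systems,'' in \emph{Proc. IEEE PIMRC}, 2013.

\bibitem{Benzin}
A.~Benzin, G.~Caire, Y.~Shadmi, and A.~Tulino, ``Truncated polynomial expansion downlink precoders and uplink detectors for massive MIMO,'' arXiv:1711.04141, 2017.

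\bibitem{Kammoun}
A.~Kammoun, A.~M\"uller, E.~Bj\"ornson, and M.~Debbah, ``Linear precoding based on polynomial expansion: Large-scale multi-cell MIMO systems,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~8, no.~5, 2014, arXiv:1310.1799.

\bibitem{LP}
O.~Ledoit and S.~P\'ech\'e, ``Eigenvectors of some large sample covariance matrix ensembles,'' \emph{Probab. Theory Related Fields}, vol.~151, pp.~233--264, 2011.

\bibitem{LW}
O.~Ledoit and M.~Wolf, ``Nonlinear shrinkage estimation of large-dimensional covariance matrices,'' \emph{Ann. Statist.}, vol.~40, no.~2, pp.~1024--1060, 2012.

\bibitem{Bun}
J.~Bun, J.-P. Bouchaud, and M.~Potters, ``Cleaning large correlation matrices: Tools from random matrix theory,'' \emph{Phys. Rep.}, vol.~666, pp.~1--109, 2017.

\bibitem{DY}
P.~Diaconis and D.~Ylvisaker, ``Conjugate priors for exponential families,'' \emph{Ann. Statist.}, vol.~7, no.~2, pp.~269--281, 1979.

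\bibitem{SB}
J.~W. Silverstein and Z.~D. Bai, ``On the empirical distribution of eigenvalues of a class of large dimensional random matrices,'' \emph{J. Multivariate Anal.}, vol.~54, no.~2, pp.~175--192, 1995.

\bibitem{Hachem}
W.~Hachem, O.~Khorunzhiy, P.~Loubaton, J.~Najim, and L.~Pastur, ``A new approach for mutual information analysis of large dimensional multi-antenna channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~9, pp.~3987--4004, 2008.

\bibitem{Kobak}
D.~Kobak, J.~Lomond, and B.~Sanchez, ``The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization,'' \emph{J. Mach. Learn. Res.}, vol.~21, 2020.

\bibitem{Hoydis}
J.~Hoydis, S.~ten Brink, and M.~Debbah, ``Massive MIMO in the UL/DL of cellular networks: How many antennas do we need?'' \emph{IEEE J. Sel. Areas Commun.}, vol.~31, no.~2, pp.~160--171, 2013.

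\bibitem{Garnett}
J.~B. Garnett, \emph{Bounded Analytic Functions}. Academic Press, 1981.

\bibitem{Ding}
X.~Ding, Y.~Li, and F.~Yang, ``Eigenvector distributions and optimal shrinkage estimators for large covariance and precision matrices,'' arXiv preprint, 2024.

\bibitem{Lin}
Z.~Lin and G.~Pan, ``Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators,'' arXiv preprint, 2024.

\end{thebibliography}

\end{document}
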